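# The Worst-Case Temporal Window for Spatio-Temporal Kriging with a Nugget Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriging from a large spatio-temporal dataset is often restricted to a few neighboring observation times. Standard guarantees for this shortcut depend on the condition number of the covariance matrix, which grows with the number $m$ of locations. In this paper, we find the exact order of the worst-case, time-averaged loss caused by a window of $k$ times. The covariance is known, may be nonstationary and nonseparable, and has a nugget bounded away from zero. When it has bounded second derivatives on a planar square and vanishes beyond time lag $q$, the loss in one-step forecasting is of order $\min\{1,m^{1/2}q^2/k^2\}$, for $k$ up to a small multiple of $qm^{1/2}$. If finite dependence is replaced by exponential strong mixing and a moment condition, the worst-case loss tends to zero if and only if $k/(m^{1/4}\log m)\to\infty$. Exact orders are also obtained for rougher fields, leave-one-out kriging and approximate likelihoods. The upper bounds hold for arbitrary locations, provided that all observations in the window are used. The lower bounds require well-spread fixed locations and a record that is long compared with the window and the dependence range.

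**KEYWORDS:** banded matrices, kriging, lower bound, nonseparability, partial canonical correlation, spatio-temporal data

## 1 | INTRODUCTION

Prediction is one of the main reasons for estimating a spatio-temporal covariance. With $m$ locations and $n$ observation times, exact kriging involves a matrix of order $nm$, so it is common to condition on nearby observations only. See, for instance, Vecchia [1] and Stein [2]. Yang and Qiu [3] proposed a nonparametric covariance estimator for data that are exponentially strongly mixing in time, and they tuned and assessed it by leave-one-out kriging in a local neighborhood. On numerical evidence, they recommended a temporal half-width of at least five steps, a rule that does not involve $m$. The information discarded by such a window is lost even when the covariance is known exactly. The size of this loss is the subject of this paper.

Finite windows have long been studied for time series. Baxter's inequality [4], its multivariate version [5] and its nonstationary extensions [6,7] compare finite and infinite predictors, with constants that depend on upper and lower spectral bounds. Demko, Moss and Smith [8] showed that the inverse of a positive definite block tridiagonal matrix decays on a length scale of the order of the square root of its condition number. For a smooth field observed with noise at $m$ locations, the condition number is typically of order $m$. Thus, even for 1-dependent data, this bound is informative only for windows longer than $m^{1/2}$. On the other side, the classical example of slow convergence is a scalar moving average with a unit root. Its loss is of order $1/k$, which gives no reason to lengthen the window as $m$ grows. Stein [9] studied the related screening effect for a fixed stationary model, and Kong [10] recently compared spatial and temporal input windows for partially observed fields, including computations for a linear Gaussian chain. To our knowledge, matching bounds in $m$ and $k$ have not been available.

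In this paper, we provide such bounds for fields observed with a nugget. For smooth 1-dependent fields on a well-spread planar network, the critical window for time-averaged forecasting is $m^{1/4}$. Under the mixing and moment conditions of Yang and Qiu [3], it is $m^{1/4}\log m$. Leave-one-out kriging is much less sensitive: a fixed temporal window loses only $O(m^{-1/2})$, and this order is attained. The upper bounds come from an inequality for all partial canonical correlations between the past and the future, in which the whole spatial spectrum takes the place of the condition number.

The model and the losses are described in Section 2, and the theorems are stated in Section 3. The examples that attain the bounds are constructed in Section 4. Section 5 contains some final remarks, and the proofs are collected in the appendix.

## 2 | SPATIO-TEMPORAL MODEL AND LOCAL KRIGING

### 2.1 | The model and its assumptions

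At each time $t_i=i/n$, observations are taken at locations $\boldsymbol s_{i1},\dots,\boldsymbol s_{im}$ in $\Omega=[0,1]^2$, where $m\ge3$. The locations are treated as nonrandom. We write

$$y(t_i,\boldsymbol s_{ij})=\lambda(t_i,\boldsymbol s_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=X_i(\boldsymbol s_{ij})+e_{ij},\tag{1}$$

where the field $X$ and the noise $e$ have mean zero. The mean $\lambda$ and the covariance are taken as known. Fix $L\ge1$ and $0<\beta\le2$. The following conditions are called *(Assumption-C)*:

- For all $i,\boldsymbol s,\boldsymbol s'$, we have $EX_i(\boldsymbol s)^2\le L$ and $E\{X_i(\boldsymbol s)-X_i(\boldsymbol s')\}^2\le L|\boldsymbol s-\boldsymbol s'|^\beta$.
- The $e_{ij}$ are uncorrelated with each other and with $X$, and their variances lie in $[1/L,L]$.

A spatial covariance with bounded second derivatives has $\beta=2$, and the exponential covariance has $\beta=1$. No stationarity or smoothness in time is required.

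We consider two classes of models satisfying (Assumption-C). In $\mathcal D_q$, for an integer $q\ge1$, the fields $X_i$ and $X_{i'}$ are uncorrelated when $|i-i'|>q$. In $\mathcal M$, we require

$$\alpha(h)\le C_0e^{-C_1h}\quad(h\ge1),\qquad E|\varepsilon_{ij}|^\delta\le C_\varepsilon.\tag{2}$$

Here $\alpha(h)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all events $A$ determined by the errors up to time $i$, and all events $B$ determined by the errors from time $i+h$ on. These are the mixing and moment conditions of Yang and Qiu [3], except that any $\delta>2$ is allowed. We fix $C_1>0$, $C_0\ge e^{C_1}$ and $C_\varepsilon\ge E|N(0,2)|^\delta$. The last two inequalities are needed only for the lower bound.

### 2.2 | Loss caused by a temporal window

Intervals of times are always intersected with $\{1,\dots,n\}$. For disjoint sets of times $A$ and $B$, let $\boldsymbol\Sigma(A\mid B)$ be the error covariance matrix of the best linear predictor of the observations in $A$ from those in $B$. For $i\in W$, let $v_{ij}(W)$ be the kriging variance of observation $(i,j)$ given all other observations at times in $W$. For an integer $k\ge1$, define

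$$
\begin{aligned}
R_{CV}(k)&=\frac1{nm}\sum_{i,j}\big\{v_{ij}([i-k,i+k])-v_{ij}([1,n])\big\},\\
R_F(k)&=\frac1{nm}\sum_i\operatorname{tr}\big\{\boldsymbol\Sigma(i\mid[i-k,i-1])-\boldsymbol\Sigma(i\mid[1,i-1])\big\},\\
R_{KL}(k)&=\frac1{2n}\sum_i\log\frac{\det\boldsymbol\Sigma(i\mid[i-k,i-1])}{\det\boldsymbol\Sigma(i\mid[1,i-1])}.
\end{aligned}
$$

The first is the increase in the expected cross-validation score of Yang and Qiu [3] caused by the half-width $\theta_t=k/n$, when the true mean and covariance are used. The second is its counterpart for one-step forecasting. For Gaussian data, the third is the Kullback–Leibler divergence per time step of the approximate likelihood that conditions on the last $k$ times [1,2]. All three are nonnegative and nonincreasing in $k$.

Restricting the neighborhood in space as well can only increase the two prediction losses. Our lower bounds for them therefore hold for every spatial radius.

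## 3 | STATISTICAL PROPERTIES

We begin with a general inequality. Eigenvalues and canonical correlations are listed in decreasing order and continued by zeros, with the conventions $1/0=\infty$ and $\coth\infty=1$. Partial canonical correlations are the canonical correlations of the residuals from best linear prediction.

**Theorem 1.** Let $K\ge1$, and let $\mathbf Y_0,\dots,\mathbf Y_{K+1}$ be random vectors of arbitrary dimensions with joint covariance matrix $\mathbf I+\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is positive semidefinite and block tridiagonal. Let $\mu_{b,j}$ be the eigenvalues of the diagonal block $\boldsymbol\Gamma_{bb}$, and put $\gamma_{b,j}=\operatorname{arccosh}(1+1/\mu_{b,j})$. Then the partial canonical correlations $\rho_j$ between $\mathbf Y_0$ and $\mathbf Y_{K+1}$, given $\mathbf Y_1,\dots,\mathbf Y_K$, satisfy

$$\sum_{j=1}^J\operatorname{arccosh}(1/\rho_j)\ \ge\ \sum_{j=1}^J\sum_{b=1}^K\gamma_{b,j}\qquad\text{for every }J\ge1,\tag{3}$$

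and

$$-\sum_j\log(1-\rho_j^2)\ \le\ 2\sum_j\log\coth\Big(\sum_{b=1}^K\gamma_{b,j}\Big).\tag{4}$$

The case $J=1$ gives a decay rate of the Demko–Moss–Smith type [8]. The cases $J>1$ limit the number of directions in which dependence can survive the window. An example at the end of Appendix A.1 shows that (3) is sharp to first order in $K$, for every $J$ and every spectrum that does not depend on $b$.

To state the bounds for model (1), let

$$\kappa=\frac2{2+\beta},\qquad H(k,q)=m^{\kappa}\min\big\{1,(q/k)^{1+2\kappa}\big\}.$$

Positive constants $c$ and $C$ may depend on the fixed constants in the assumptions, but not on $n,m,k,q$ or the locations.

**Theorem 2.** For arbitrary locations, the inequalities

$$R_F(k)\le C\min\{1,H\},\qquad R_{CV}(k)\le CH/m,\qquad R_{KL}(k)\le CH\tag{5}$$

hold

(i) for every model in $\mathcal D_q$ and every $k\ge1$, with $H=H(k,q)$;

(ii) for every model in $\mathcal M$ and $1\le k\le m^{1/2}$, with $H=H(k,\log m)$.

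For the lower bounds, the locations $\boldsymbol s_1,\dots,\boldsymbol s_m$ are the same at all times, and every axis-parallel square in $\Omega$ of area $a\ge m^{-\kappa}$ contains at least $c_0am$ of them, for a constant $c_0>0$. This is called *(Assumption-D)*. Since $\kappa<1$, it holds for large regular grids. It also holds with probability tending to one for independent locations whose density is bounded away from zero.

**Theorem 3.** Suppose that (Assumption-D) holds and $m$ is large enough. Then

$$\sup R_F(k)\ge c\min\{1,H\},\qquad \sup R_{CV}(k)\ge cH/m,\qquad \sup R_{KL}(k)\ge cH\tag{6}$$

in each of the following settings:

(i) the suprema are over $\mathcal D_q$, $H=H(k,q)$, $1\le k\le cqm^{1/2}$, and $n\ge160(k+q)$;

(ii) the suprema are over $\mathcal M$, $H=H(k,\log m)$, $1\le k\le m^{1/2-\eta}$ for a fixed $\eta>0$, and $n\ge160(k+\log m)$.

The bounds are attained by models that are stationary in time, and in (i) these models are Gaussian. When $\beta=2$, the covariance of $X$ at every time lag has spatial derivatives up to order two bounded by $C$.

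**Remark:** Suppose that $m\to\infty$, (Assumption-D) holds, and $n\ge160(k+\log m)$. Because $R_F$ is monotone in $k$, Theorems 2 and 3 give

$$\sup_{\mathcal M}R_F(k)\to0\quad\Longleftrightarrow\quad \frac{k}{m^{2/(6+\beta)}\log m}\to\infty .$$

The same is true for $\mathcal D_1$ without the logarithm. The exponent is $1/4$ when $\beta=2$ and $2/7$ when $\beta=1$. The example in $\mathcal D_1$ is Gaussian, so no nonlinear forecast based on the window can avoid the loss. For leave-one-out kriging with $\beta=2$, the worst-case loss over $\mathcal M$ is of order $m^{-1/2}$ for every fixed $k$, and it is $o(m^{-1/2})$ exactly when $k/\log m\to\infty$.

The proofs of Theorems 1–3 can be found in the appendix.

## 4 | LEAST FAVORABLE EXAMPLES

### 4.1 | Construction

Let $\tau>0$ be a small constant, and put

$$K=\lceil3k/q\rceil+3,\qquad r_*=\lfloor(\tau m/K^2)^\kappa\rfloor,\qquad \Lambda=200K^2,\qquad\Lambda_0=200\tau m.$$

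In the ranges of Theorem 3, we may assume that $4K^2\le\tau m$. Then $r_*\ge2$ and $\Lambda_0\ge\Lambda$.

Fix a smooth function $\psi$ with values in $[0,1]$ that is supported in the open unit square and equals one on the concentric square of side $1/2$. Given $2\le r\le r_*$, divide $[1/2,1]^2$ into $\lceil\sqrt r\rceil^2$ equal squares. Let $\psi_1,\dots,\psi_r$ be multiples of $\psi$ rescaled to $r$ of these squares, and let $\psi_0$ be a multiple of $\psi$ rescaled to $[0,1/2]^2$. The multiples are chosen so that

$$\sum_j\psi_0(\boldsymbol s_j)^2=\Lambda_0,\qquad \sum_j\psi_l(\boldsymbol s_j)^2=\Lambda\quad(1\le l\le r).$$

We take $X_i(\boldsymbol s)=\sum_{l=0}^r\xi_i^{(l)}\psi_l(\boldsymbol s)$. The noise variables $e_{ij}$ and the innovations $Z_i^{(l)}$, $i\in\mathbb Z$, are independent $N(0,1)$. Three cases are considered.

**Case 1:** Let $r=r_*$, $\xi_i^{(0)}=0$, and $\xi_i^{(l)}=Z_i^{(l)}-Z_{i-q}^{(l)}$ for $1\le l\le r$. These are copies of the classical unit-root moving average. This case attains the bounds for $R_{CV}$ and $R_{KL}$.

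**Case 2:** Let $r=\min(K,r_*)$, and

$$
\begin{aligned}
\xi_i^{(0)}&=Z_i^{(r)}-Z_{i-1}^{(0)},&\qquad \xi_i^{(1)}&=r^{-1/2}Z_i^{(0)}-Z_{i-q}^{(1)},\\
\xi_i^{(l)}&=Z_i^{(l-1)}-Z_{i-q}^{(l)}\quad(1<l<r),& \xi_i^{(r)}&=Z_i^{(r-1)}-r^{-1/2}Z_{i-1}^{(r)}.
\end{aligned}
$$

The small-scale component $\xi^{(1)}$ carries a faint trace of the next value of the large-scale component $\xi^{(0)}$. That trace is masked by an innovation which also appeared earlier in $\xi^{(2)}$, where it is masked by another, and so on. A good forecast has to follow this chain far into the past. This case attains the bound for $R_F$.

**Case 3:** Call an innovation *long* if it is $Z_i^{(l)}$ with $1\le l\le r$ in Case 1, or with $0<l<r$ in Case 2. In either case, multiply each long innovation $Z_i^{(l)}$ by $U_i/\sqrt p$. Here $p=(K^2/m)^{1-\kappa}$, and the $U_i$ are Bernoulli$(p)$ variables, independent of each other and of everything else. The covariance is unchanged, but the model now satisfies (2) even when $q$ is a small multiple of $\log m$.

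### 4.2 | Role of the assumptions

*Space-time interaction.* Suppose that the covariance of $X$ is separable, stationary in time and 1-dependent, with fixed locations and a constant nugget. In the eigenbasis of the spatial covariance matrix, the data are uncorrelated MA(1) series. For such a series with coefficient $|\vartheta|<1$, the forecast variance from $k$ past values equals the innovation variance times $(1-\vartheta^{2k+4})/(1-\vartheta^{2k+2})\le(k+2)/(k+1)$. Hence $R_F(k)\le2L/(k+1)$ for every $m$. The growing window in Case 2 is therefore due to nonseparability.

*Averaging over time.* Take $q=1$ and $r=K$, keep a single chain of Case 2 (as defined in Appendix A.3), and attach all of its coefficients to $\psi_0$. The calculation leading to (A7) still applies. It gives a forecasting loss of order one at one time in every $K+1$, for $k$ up to a multiple of $m^{1/2}$. So Theorem 2 does not hold separately at each time for nonstationary data.

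*The nugget.* Without noise, the last sum in (A6) is absent and $\Lambda$ may be arbitrarily small. On a regular grid, Case 2 with $q=1$ and $r=K$ then has a loss of order one for $k$ up to a multiple of $m$. Thus, the lower bound on the nugget cannot be dropped from Theorem 2.

## 5 | CONCLUDING REMARKS

We have determined the worst-case cost of a temporal window in kriging a field observed with a nugget. The results support a short temporal window for leave-one-out prediction, when all locations in the window are used. They also show that no fixed window is uniformly adequate for forecasting, even when observations two steps apart are independent.

Some questions remain. Our constants are not optimized, so the theorems give growth rates and not a numerical rule for a small network. The example that produces the factor $\log m$ is non-Gaussian, and we do not know whether this factor is needed for the Gaussian members of $\mathcal M$. The upper bounds also do not account for spatial truncation or for estimation of the covariance.

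## APPENDIX: PROOFS OF THE THEOREMS

### A.1 | Proof of Theorem 1

We use two standard facts [11].

- *Horn's inequality.* Singular values satisfy $\prod_{j\le J}s_j(\Phi\Phi')\le\prod_{j\le J}s_j(\Phi)s_j(\Phi')$ for every $J$.
- *The Tomić–Weyl inequality.* If $(x_j)$ and $(y_j)$ are finite nonincreasing sequences and every partial sum of the first is at most the corresponding partial sum of the second, then $\sum f(x_j)\le\sum f(y_j)$ for every increasing convex $f$.

Call a positive definite quadratic form $E(a,a')$ in two vector arguments a *link*. After separate linear changes of the two arguments, it can be written as

$$E(a,a')=|a|^2+|a'|^2-2\langle a',\mathbf Qa\rangle,$$

where $\mathbf Q$ is rectangular diagonal with entries $1>\rho_1(E)\ge\rho_2(E)\ge\dots\ge0$. If $E$ is the quadratic form of a covariance matrix, these entries are its canonical correlations. Put $\theta_j(E)=\operatorname{arccosh}\{1/\rho_j(E)\}$.

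**Lemma 1.** Let $E_1,\dots,E_N$ be links, and let $E(a_0,a_N)$ be the minimum of $\sum_bE_b(a_{b-1},a_b)$ over $a_1,\dots,a_{N-1}$. Then, for every $J$,

$$\sum_{j\le J}\theta_j(E)\ge\sum_b\sum_{j\le J}\theta_j(E_b).$$

The extreme values of $J$ correspond to known supermultiplicativity properties of monotone symplectic maps [12,13]. The proof below combines Horn's inequality with an energy argument in the style of Toupin [14] and the matched load of transmission-line theory.

*Proof.* Consider any link $E$ and any positive definite form $T(a')$. Let $S(a)=\min_{a'}\{E(a,a')+T(a')\}$, and let $\Phi$ map $a$ to the minimizer. We regard $\Phi$ as a linear map between Euclidean spaces with squared norms $S$ and $T$. We claim that

$$s_j(\Phi)\le e^{-\theta_j(E)}\quad\text{for all }j,\tag{A1}$$

and that some $T$ gives equality for all $j$.

Use the coordinates above, and write $a'=\Phi a$, $u=|a'|^2$ and $t=T(a')$. The first-order condition gives $\langle a',\mathbf Qa\rangle=u+t$, so $S(a)=|a|^2-u-t$. If the first $j-1$ coordinates of $a$ vanish, then $u+t\le\rho_j|a|\sqrt u$. When $u>0$, it follows that

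$$S(a)\ge\frac{(u+t)^2}{u}\cosh^2\theta_j-u-t=u\sinh^2\theta_j+t\cosh2\theta_j+\frac{t^2}u\cosh^2\theta_j\ge te^{2\theta_j}.$$

When $u=0$, we have $t=0$. The Courant–Fischer theorem now gives (A1).

For equality, take $T(a')=\sum_j(\tanh\theta_j)(a_j')^2$. Direct minimization gives $a_j'=e^{-\theta_j}a_j$ and $S(a)=\sum_j(\tanh\theta_j)a_j^2$. This proves the claim.

Now let $E$ be the form in the lemma, which is positive definite, and choose $T_N$ to give equality for it. Define $T_{b-1}(a)=\min_{a'}\{E_b(a,a')+T_b(a')\}$, with minimizing map $\Phi_b$. Successive minimization shows that $T_0$ is the form $S$ belonging to $(E,T_N)$, and that the corresponding map is $\Phi_N\cdots\Phi_1$. Its singular values are $e^{-\theta_j(E)}$. Horn's inequality and (A1) for each $\Phi_b$ complete the proof. ∎

We turn to the theorem. The Cholesky factor of a positive definite block tridiagonal matrix is block bidiagonal. Taking a convergent subsequence of such factors if $\boldsymbol\Gamma$ is singular, and merging the last two block rows, we obtain

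$$w^T\boldsymbol\Gamma w=\sum_{b=0}^K|\mathbf A_bw_b+\mathbf B_bw_{b+1}|^2,\qquad \boldsymbol\Gamma_{bb}=\mathbf B_{b-1}^T\mathbf B_{b-1}+\mathbf A_b^T\mathbf A_b\quad(1\le b\le K).$$

The partial covariance matrix of $(\mathbf Y_0,\mathbf Y_{K+1})$ has the quadratic form

$$E(w_0,w_{K+1})=\min_{w_1,\dots,w_K}w^T(\mathbf I+\boldsymbol\Gamma)w .$$

Apply the identity $|x+y|^2=\min_a\{2|x-a|^2+2|y+a|^2\}$ to each of the $K+1$ squares. This represents $E$ as the minimum over $a_0,\dots,a_K$ of the sum of the links

$$
\begin{aligned}
E_0(w_0,a_0)&=|w_0|^2+2|\mathbf A_0w_0-a_0|^2,\\
E_b(a_{b-1},a_b)&=\min_{w_b}\big\{|w_b|^2+2|\mathbf B_{b-1}w_b+a_{b-1}|^2+2|\mathbf A_bw_b-a_b|^2\big\}\quad(1\le b\le K),\\
E_{K+1}(a_K,w_{K+1})&=|w_{K+1}|^2+2|\mathbf B_Kw_{K+1}+a_K|^2 .
\end{aligned}
$$

We bound the canonical correlations of the middle links by a version of the Wielandt inequality; see Eaton [15] for the largest one. Fix $1\le b\le K$, let $z=(a_{b-1},a_b)$ and $\bar z=(a_{b-1},-a_b)$, and let $\mathbf D$ be $-\mathbf B_{b-1}$ stacked on $\mathbf A_b$. Then

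$$E_b(z)=z^T(\tfrac12\mathbf I+\mathbf D\mathbf D^T)^{-1}z,\qquad \mathbf D^T\mathbf D=\boldsymbol\Gamma_{bb}.$$

Thus $E_b(\bar z)\le2|z|^2$ for all $z$, while $E_b(z)\ge2|z|^2/(1+2\mu_{b,j})$ on a subspace of codimension at most $j-1$. For nonzero $z$ in this subspace,

$$\frac{E_b(\bar z)-E_b(z)}{E_b(\bar z)+E_b(z)}\le\frac{\mu_{b,j}}{1+\mu_{b,j}}.$$

In canonical coordinates, the left side is $2\langle a',\mathbf Qa\rangle/(|a|^2+|a'|^2)$. This is the Rayleigh quotient of a matrix whose positive eigenvalues are the nonzero $\rho_j(E_b)$. By the Courant–Fischer theorem, $\rho_j(E_b)\le\mu_{b,j}/(1+\mu_{b,j})$, that is, $\theta_j(E_b)\ge\gamma_{b,j}$. The two end links have $\theta_j\ge0$, so Lemma 1 gives (3).

Finally, $-\log(1-\rho_j^2)=2\log\coth\theta_j(E)$, and $x\mapsto\log\coth(-x)$ is increasing and convex on $(-\infty,0)$. Apply the Tomić–Weyl inequality to the indices with $\rho_j>0$. The remaining terms on the right of (4) are nonnegative, so (4) follows. ∎

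*Sharpness.* Take independent scalar series $(\mu_j/2)^{1/2}(Z_b^{(j)}-Z_{b-1}^{(j)})$, each observed with unit white noise, and let $\mathbf Y_0$ and $\mathbf Y_{K+1}$ each collect $N$ times. Put $\gamma_j=\operatorname{arccosh}(1+1/\mu_j)$. The covariance matrix of $\ell$ consecutive values of series $j$ has determinant $(\mu_j/2)^\ell\sinh\{(\ell+1)\gamma_j\}/\sinh\gamma_j$. Each series contributes one nonzero partial canonical correlation $\rho$, and

$$1-\rho^2=\frac{\sinh\{(K+1)\gamma_j\}\sinh\{(K+2N+1)\gamma_j\}}{\sinh^2\{(K+N+1)\gamma_j\}}\longrightarrow1-e^{-2(K+1)\gamma_j}\quad(N\to\infty).$$

In the limit, $\operatorname{arccosh}(1/\rho_j)\le(K+1)\gamma_j+\log2$.

### A.2 | Proof of Theorem 2

Write the covariance matrix of the data as $\boldsymbol\Sigma=\mathbf V+\mathbf N$, where $\mathbf N$ is the diagonal covariance matrix of the noise. Put $\boldsymbol\Gamma=\mathbf N^{-1/2}\mathbf V\mathbf N^{-1/2}$. For disjoint sets of times, define

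$$\mathcal I(A;B\mid M)=\log\det\boldsymbol\Sigma(A\mid M)-\log\det\boldsymbol\Sigma(A\mid B\cup M).$$

This is twice the conditional mutual information under the Gaussian law with covariance $\boldsymbol\Sigma$. It is therefore nonnegative, is symmetric in $A$ and $B$, and obeys the chain rule. It equals $-\sum_j\log(1-\rho_j^2)$ for the corresponding partial canonical correlations.

We also use the inequality

$$\operatorname{tr}(\mathbf B-\mathbf A)\le\|\mathbf B\|\log(\det\mathbf B/\det\mathbf A),\qquad \mathbf 0\prec\mathbf A\preceq\mathbf B.\tag{A2}$$

It follows by applying $1-x\le-\log x$ to the eigenvalues of $\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}$.

**Step 1: the spatial spectrum.** The eigenvalues of the restriction of $\boldsymbol\Gamma$ to any $\ell$ times satisfy

$$\mu_j\le Cm(\ell/j)^{1/\kappa}.\tag{A3}$$

It suffices to prove this for $\mathbf V$. Divide $\Omega$ into $u^2$ equal squares, and replace each $X_i(\boldsymbol s_{ij})$ by the value of $X_i$ at the center of its square. The resulting vector lies in a fixed subspace of dimension at most $\ell u^2$, and the expected squared error is at most $\ell mLu^{-\beta}$. This bounds the sum of the eigenvalues after the first $\ell u^2$. Hence eigenvalue number $2\ell u^2$ is at most $mLu^{-2-\beta}$.

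For $j\ge2\ell$, take $u=\lfloor\{j/(2\ell)\}^{1/2}\rfloor$ and note that $1/\kappa=1+\beta/2$. For $j<2\ell$, the trace bound $\ell mL/j$ suffices.

**Step 2: information across a window.** Consider a model in $\mathcal D_q$. Let $P,M,F$ be consecutive intervals of times, with $|M|=h\ge q$. We show that

$$\mathcal I(P;F\mid M)\le Cqm^\kappa(q/h)^{2\kappa}.\tag{A4}$$

Split $M$ into $K=\lfloor h/q\rfloor$ intervals with lengths between $q$ and $2q$. With $P$ and $F$ as the end blocks, $\boldsymbol\Gamma$ is block tridiagonal. By (A3), the middle blocks satisfy $\mu_{b,j}\le(D/j)^{1/\kappa}$, where $D=Cqm^\kappa$. Use (4), the identity $\log\coth\theta=\int_\theta^\infty2\,dv/\sinh2v$, and Fubini's theorem:

$$
\begin{aligned}
\mathcal I(P;F\mid M)&\le2\int_0^\infty\log\coth\big[K\operatorname{arccosh}\{1+(x/D)^{1/\kappa}\}\big]\,dx\\
&=4D\int_0^\infty\frac{\{\cosh(v/K)-1\}^\kappa}{\sinh2v}\,dv
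\ \le\ \frac{4D}{K^{2\kappa}}\int_0^\infty\frac{(\cosh v-1)^\kappa}{\sinh2v}\,dv .
\end{aligned}
$$

The last integral is finite and $K\ge h/(2q)$, which proves (A4).

**Step 3: proof of (i).** Assume $k<n$, since otherwise all three losses vanish. Every observation has variance at most $2L$, so $R_F\le2L$ and $\|\boldsymbol\Sigma(i\mid B)\|\le2Lm$. By (A2), $R_F\le4LR_{KL}$. It remains to bound $R_{KL}$ and $R_{CV}$.

Let $G\subseteq W$ be sets of times such that $W\subseteq[i-k,i+k]$ for every $i\in G$. The numbers $1/v_{ij}(W)$, $i\in G$, are the diagonal entries of $\boldsymbol\Sigma(G\mid W\setminus G)^{-1}$. All kriging variances are at most $2L$, and $\boldsymbol\Sigma(G\mid G^c)\succeq\mathbf I/L$. So (A2) gives

$$
\begin{aligned}
\sum_{i\in G}\sum_j\big\{v_{ij}([i-k,i+k])-v_{ij}([1,n])\big\}
&\le4L^2\operatorname{tr}\big\{\boldsymbol\Sigma(G\mid G^c)^{-1}-\boldsymbol\Sigma(G\mid W\setminus G)^{-1}\big\}\\
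&\le4L^3\,\mathcal I(G;W^c\mid W\setminus G).
\end{aligned}\tag{A5}
$$

Suppose first that $k<2q$. Each matrix $\boldsymbol\Sigma(i\mid B)$ lies between the $i$th diagonal blocks of $\mathbf N$ and $\boldsymbol\Sigma$. By (A3) with $\ell=1$, every quantity $\mathcal I(i;B\mid M)$ is therefore at most

$$\sum_j\log(1+Cmj^{-1/\kappa})\le Cm^\kappa,$$

where we used $\kappa<1$. This gives $R_{KL}\le Cm^\kappa$. With $G=W=\{i\}$ in (A5), it also gives $R_{CV}\le Cm^{\kappa-1}$.

Now let $k\ge2q$ and $h=\lfloor k/2\rfloor$. Partition $[1,n]$ into at most $2n/h$ intervals $G$ of length at most $h$. For each $G$, write $[1,n]$ as consecutive intervals $P,M_1,G,M_2,F$. Here $M_1$ and $M_2$ have length $h$, unless they reach an end of the record, in which case $P$ or $F$ is empty.

For $i\in G$, the window $[i-k,i-1]$ contains $M_1$ and all earlier times in $G$. By the chain rule, the log-determinant ratios in $R_{KL}$ with $i\in G$ add up to at most $\mathcal I(G;P\mid M_1)$.

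For $R_{CV}$, take $W=M_1\cup G\cup M_2$ in (A5). The chain rule gives

$$\mathcal I(G;P\cup F\mid M_1\cup M_2)\le\mathcal I(P;G\cup M_2\mid M_1)+\mathcal I(P\cup M_1\cup G;F\mid M_2).$$

Each of these information terms is either zero or bounded by (A4). Summing over $G$ shows that both $R_{KL}$ and $mR_{CV}$ are at most $Cm^\kappa(q/k)^{1+2\kappa}$.

**Step 4: proof of (ii).** Davydov's inequality [16] states that $|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/\delta}\|U\|_\delta\|U'\|_\delta$ for variables with strong mixing coefficient $\alpha$. By (2), the entries of $\mathbf V$ at lag $h\ge1$ are thus at most $Ce^{-ch}$ in absolute value.

Choose $q=\lceil C\log m\rceil$ so that, in each row, the absolute values of the entries at lags above $q$ add up to at most $m^{-3}$. Delete these entries and add $m^{-3}\mathbf I$. The resulting matrix $\mathbf V'$ vanishes beyond lag $q$, and

$$\mathbf V\preceq\mathbf V'\preceq\mathbf V+2m^{-3}\mathbf I.$$

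The bound (A3) remains valid for $\mathbf V'$, because only $j\le\ell m$ matters and then $m(\ell/j)^{1/\kappa}\ge1/m$. Steps 2 and 3 used only positive semidefiniteness, bandedness, (A3) and the bounds on the variances. They therefore apply to $\boldsymbol\Sigma'=\mathbf V'+\mathbf N$, with different constants.

We have $\boldsymbol\Sigma\preceq\boldsymbol\Sigma'\preceq(1+2Lm^{-3})\boldsymbol\Sigma$, and the same inequalities pass to all prediction error covariance matrices. Replacing $\boldsymbol\Sigma'$ by $\boldsymbol\Sigma$ thus changes $R_F$ and $R_{CV}$ by $O(m^{-3})$, and $R_{KL}$ by $O(m^{-2})$. These changes are absorbed in (5), since $H(k,\log m)\ge m^{-1/2}$ for $k\le m^{1/2}$. ∎

### A.3 | Proof of Theorem 3

We use the notation of Section 4.1. Since $K\le7\max(1,k/q)$, we have

$$r_*/K\ge cH(k,q).$$

Also, $n\ge160(k+q)\ge40qK$. So at least half of the times satisfy $10qK<i\le n-10qK$, and we call these times *interior*. Every time contributes a nonnegative amount to each loss, so it suffices to consider interior times.

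**Step 1: the examples satisfy (Assumption-C).** In this step, $C$ does not depend on $\tau$. For $l\ge1$, the square on which $\psi_l$ is constant has area at least $1/(64r)$, which is at least $m^{-\kappa}$ when $\tau$ is small. By (Assumption-D) and $r\le r_*$,

$$\|\psi_0\|_\infty^2\le C\tau,\qquad \|\psi_l\|_\infty^2\le CrK^2/m\le C\min\{\tau r^{-\beta/2},\ \tau^\kappa p\}.$$

At a fixed time, the $\xi_i^{(l)}$ are uncorrelated and have variances at most 2. The $\psi_l$ have disjoint supports. Hence $EX_i(\boldsymbol s)^2\le C\tau$, and

$$E\{X_i(\boldsymbol s)-X_i(\boldsymbol s')\}^2\le C\tau\big[|\boldsymbol s-\boldsymbol s'|^2+r^{-\beta/2}\min\{1,r|\boldsymbol s-\boldsymbol s'|^2\}\big]\le C\tau|\boldsymbol s-\boldsymbol s'|^\beta .$$

For small $\tau$, Cases 1 and 2 therefore belong to $\mathcal D_q$.

Now let $\beta=2$. Each lagged covariance is a combination of the disjointly supported functions $\psi_l(\boldsymbol s)\psi_{l'}(\boldsymbol s')$, with coefficients at most 2 in absolute value. Their derivatives up to order two are $O(1)$, except when exactly one of $l,l'$ is zero. In that case the derivatives are $O(r^{1/2})$, but the coefficient is at most $r^{-1/2}$ in absolute value. This proves the last assertion of the theorem.

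The vectors $(\psi_l(\boldsymbol s_j))_{j\le m}$ are orthogonal. We normalize them and complete them to an orthonormal basis of $\mathbb R^m$. In this basis, coordinate $l$ of the error vector at time $i$ is $\Lambda^{1/2}\xi_i^{(l)}$ plus unit white noise, with $\Lambda_0$ in place of $\Lambda$ when $l=0$. The remaining coordinates are white noise. Traces and determinants are not affected by this change of basis.

**Step 2: $R_{KL}$ and $R_{CV}$ in Case 1.** Different coordinates are uncorrelated, and so are different residue classes of time modulo $q$. Fix an interior time $i$ and a coordinate $1\le l\le r$. The linear combination with weight $x_u$ at time $i-uq$ has variance

$$\mathcal E(x)=\Lambda\sum_{u\in\mathbb Z}(x_{u+1}-x_u)^2+\sum_{u\in\mathbb Z}x_u^2 .$$

A prediction variance for this coordinate is the minimum of $\mathcal E(x)$ subject to $x_0=1$ and $x_u=0$ at unavailable times. The window forces $x_u=0$ for $|u|\ge K$.

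For forecasting, we also have $x_u=0$ for $u<0$. By the Cauchy–Schwarz inequality, the variance with the window is at least $1+\Lambda+\Lambda/K$. With the full past, the choice $x_u=\{1-u/(10K)\}_+$, $u\ge0$, gives at most

$$1+\Lambda+\frac{\Lambda}{10K}+10K=1+\Lambda+\frac{3\Lambda}{20K}.$$

The logarithm of the ratio is at least $c/K$ for each of the $r_*$ coordinates. Hence $R_{KL}\ge cr_*/K\ge cH$.

For two-sided prediction, the variance with the window is at least $2\Lambda/K$. With the full record, the choice $x_u=\{1-|u|/(10K)\}_+$ gives at most $3\Lambda/(10K)$. The reciprocals of the two variances thus differ by at least $2K/\Lambda=1/(100K)$. Since $\sum_j1/v_{ij}(W)=\operatorname{tr}\boldsymbol\Sigma(i\mid W\setminus\{i\})^{-1}$, we obtain

$$\sum_j\Big\{\frac1{v_{ij}([1,n])}-\frac1{v_{ij}([i-k,i+k])}\Big\}\ge\frac{r_*}{100K}.$$

All kriging variances are at least one, and $v-v'\ge1/v'-1/v$ when $v\ge v'\ge1$. Hence $R_{CV}\ge r_*/(200Km)\ge cH/m$.

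**Step 3: $R_F$ in Case 2.** Each innovation occurs in exactly two of the coefficients $\xi_i^{(l)}$. Joining each such pair divides the coefficients into mutually uncorrelated chains.

Fix an interior time $i$, and label the chain through $\xi_i^{(0)}$ by $u\in\mathbb Z$, going backward in time, with $\xi_0=\xi_i^{(0)}$. Node $u$ belongs to coordinate $u\bmod(r+1)$. If $Z_u$ is the innovation shared by nodes $u$ and $u+1$, then

$$g_u\xi_u=d_{u-1}^{1/2}Z_{u-1}-d_u^{1/2}Z_u .$$

The constants are as follows, with congruences taken modulo $r+1$.

- If $u\equiv0$, then $g_u=1$. Otherwise, $g_u=r^{1/2}$.
- If $u\equiv0$ or $u\equiv r$, then $d_u=1$, and nodes $u$ and $u+1$ are one time step apart. Otherwise, $d_u=r$, and they are $q$ steps apart.

Node $u$ is observed as $\zeta_u=\xi_u+\text{noise}$, where the noise variance $\sigma_u^2$ is $1/\Lambda_0$ or $1/\Lambda$. In both cases $g_u^2\sigma_u^2\le r/\Lambda$. The best linear forecast of $\xi_0$ uses only this chain, so its error has the form $\xi_0+\sum_{u\ge1}x_ug_u\zeta_u$. With $x_0=1$, the variance of this error is

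$$1+\sum_{u\ge0}d_u(x_{u+1}-x_u)^2+\sum_{u\ge1}x_u^2g_u^2\sigma_u^2 .\tag{A6}$$

Because $r\ge2$, any three consecutive steps of the chain include one of length $q$. Node $K$ therefore lies at lag at least $q\lfloor K/3\rfloor>k$, and the window forces $x_K=0$. Since $r\le K$,

$$\sum_{u=0}^{K-1}\frac1{d_u}\le\frac Kr+2\Big\lceil\frac K{r+1}\Big\rceil\le\frac{5K}r .$$

By the Cauchy–Schwarz inequality, (A6) is at least $1+r/(5K)$ for every forecast based on the window.

With the full past, we may take $x_u=\{1-u/(10K)\}_+$. As $d_u\le r$, (A6) is then at most

$$1+\frac r{10K}+\frac{10Kr}\Lambda=1+\frac{3r}{20K}.$$

The two forecast variances thus differ by at least $r/(20K)$. The difference of the two error covariance matrices is positive semidefinite, so its trace is at least its diagonal entry in coordinate 0. Therefore,

$$\frac1m\operatorname{tr}\big\{\boldsymbol\Sigma(i\mid[i-k,i-1])-\boldsymbol\Sigma(i\mid[1,i-1])\big\}\ge\frac{\Lambda_0}{m}\cdot\frac r{20K}=\frac{10\tau r}K.\tag{A7}$$

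Since $r/K=\min(1,r_*/K)$, we obtain $R_F\ge c\min\{1,H\}$. This proves (i).

**Step 4: proof of (ii).** Use Case 3 with

$$q=\lfloor c_1\log m\rfloor,\qquad c_1=\min\{1,\eta(1-\kappa)/C_1\}.$$

The losses depend only on the covariance, so Steps 1–3 give (6) with $H=H(k,\log m)$. It remains to check (2).

Given the variables $U_i$, each $\varepsilon_{ij}$ is centered Gaussian. By Step 1, its conditional variance is at most $1+C\tau+C\tau^\kappa\le2$ for small $\tau$. This gives the moment condition.

For the mixing condition, $\alpha(1)\le1\le C_0e^{-C_1}$, and $\alpha(h)=0$ for $h>q$. Let $2\le h\le q$. In the errors from time $i+h$ on, set to zero all long innovations with time index at most $i$. The modified errors are independent of the errors up to time $i$. They coincide with the original errors unless $U_{i'}=1$ for some $i-q<i'\le i$, an event of probability at most $qp$. Hence $\alpha(h)\le2qp$.

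Finally, $K\le7k\le7m^{1/2-\eta}$, so $p\le49m^{-2\eta(1-\kappa)}$. For large $m$,

$$\alpha(h)\le2qp\le m^{-\eta(1-\kappa)}\le e^{-C_1q}\le C_0e^{-C_1h}.$$

Thus both models of Case 3 belong to $\mathcal M$, and the proof is complete. ∎
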